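# Explanation Flows: Deterministic Bounds on Weighted Model Counts from Robust Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based inference bounds the probability of a query by collecting explanations one at a time, and it may need exponentially many. We replace the list of explanations by a low-degree superposition, found by solving one linear system. The resulting bounds are deterministic and always valid. For definite probabilistic logic programs with polynomial-size proof trees, and for fixed $\delta$ and $\varepsilon$, quasi-polynomial time brings their gap down to $2\varepsilon$ plus the change in the query probability when the odds of all facts are scaled from $e^{-\delta}$ to $e^{\delta}$ times their value. This covers two-terminal reliability on every directed or undirected network. For a formula of size $s$ with arbitrary negation, degree $O(\delta^{-1}\log(s/\varepsilon))$ captures, up to $\varepsilon$, the probability that three-valued evaluation succeeds after each fact is hidden with probability $\delta$. The same guarantees hold under limited independence, where the order $\delta^{-1}\log s$ is optimal for formulae at constant error.

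## 1 Introduction

Sampling estimates the probability of a query but does not certify it. Probabilistic logic programming has therefore long relied on explanations to obtain hard bounds (Poole 1993; De Raedt, Kimmig, and Toivonen 2007). Renkens et al. (2014) cast this approach as anytime weighted model counting. A MaxSAT solver finds explanations of the query and of its negation, and a knowledge compiler evaluates their disjunctions. They observed that its success depends on the program in ways that are difficult to predict.

When can tight hard bounds be computed efficiently? For lists of explanations the answer is discouraging. A query can be almost certain, and insensitive to the parameters of the program, while each of its explanations has exponentially small weight.

The main contribution of this paper is that, for a broad class of programs, insensitivity to the parameters is enough. Let $P_t(q)$ be the probability of the query after the odds of every fact are multiplied by $e^t$. For a definite program with polynomial-size proof trees, we deterministically compute numbers $L$ and $U$ with

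$$P_{-\delta}(q)-\varepsilon\;\le\;L\;\le\;P(q)\;\le\;U\;\le\;P_{\delta}(q)+\varepsilon. \tag{1}$$

The running time is quasi-polynomial in the size $N$ of the ground program whenever $1/\delta$ and $\log(1/\varepsilon)$ are polylogarithmic in $N$. We assume nothing about treewidth, cycles or the values of the probabilities. The class contains the path queries that motivated ProbLog, whose exact evaluation is #P-hard (Valiant 1979). To our knowledge, no deterministic quasi-polynomial algorithm with guarantee (1) was known even for these queries.

The idea is to represent explanations as flows, which can be averaged. We hide a few facts at random, explain the query using the others, and average over the choice of hidden facts. The result is close to a low-degree polynomial in the facts. The best such polynomial can be found by least squares, without finding any individual explanation.

Section 2 fixes notation, Section 3 introduces explanation flows, and Section 4 gives the algorithm and its guarantees. Section 5 treats facts with limited independence. We discuss related work in Section 6 and compare flows with explanation lists and compiled circuits in Section 7.

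## 2 Background

A ground probabilistic logic program has independent Boolean *facts* $x_1,\dots,x_n$, true with rational probabilities $p_i\in(0,1)$, and rules that define the remaining, *intensional* atoms. A query is then a function $f:\{0,1\}^n\to\{0,1\}$, and its weighted model count is its probability $P(f)$. We write $P_t$ for the product distribution in which fact $i$ has odds $e^tp_i/(1-p_i)$.

An *explanation* of $f$ is a partial assignment $y\in\{0,1,*\}^n$ all of whose completions satisfy $f$. Its *weight* is the probability of the conjunction of its literals.

We consider three ways of giving a query.

* **Formulae.** A formula is a tree of $\wedge$ and $\vee$ nodes with literals at the leaves. Its size is its number of leaves. Unfolding the definitions of an acyclic program gives a formula, which may be exponentially larger than the program. *Three-valued evaluation* accepts $y$ if the formula is true when only the literals made true by $y$ count as true. If there are no negative literals, or no positive ones, it accepts every explanation.
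* **Definite programs.** These have no negation and may be cyclic. The size $N$ is the number of atom occurrences. The program has *proof size* $M$ if, in every world where the query holds, it has a proof tree with at most $M$ nodes. We take $N,M\ge2$ and assume that $M$ is given.
* **Reliability.** The facts are the $m$ edges of a graph, and the query asks for a path between two terminals. The usual path program has $N,M=O(m)$.

**Example 1.** Connect two terminals by $r$ stages in series. Each stage consists of $\lceil7\ln r\rceil$ parallel edges of probability $1/2$. Under $P_{-1}$ each edge still has probability at least $1/4$, so
$$P_{-1}(f)\ge1-r(3/4)^{7\ln r}\ge1-1/r.$$
Yet every explanation has weight at most $2^{-r}$. A lower bound of $1/2$ takes at least $2^{r-1}$ of them.

## 3 Explanation Flows

We first place explanations in a vector space. The following notion is a form of span program (Karchmer and Wigderson 1993) with bounded witnesses.

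**Definition 1 (Flow System).** A *flow system* of size $s$ for $f$ consists of literals $\ell_1,\dots,\ell_s$, not necessarily distinct, and a linear space $F$ of vectors $(\theta_0,\theta_1,\dots,\theta_s)$, given by a rational basis. We require that

$$|\theta_0|\le\sum_{j:\,\ell_j(x)=0}|\theta_j|\qquad\text{whenever }\theta\in F\text{ and }f(x)=0. \tag{2}$$

The system *verifies* a partial assignment $y$ if some $\theta\in F$ has $\theta_0=1$ and, for all $j\ge1$, has $|\theta_j|\le1$, with $\theta_j=0$ unless $y$ makes $\ell_j$ true.

By (2), every verified assignment is an explanation. Every extension of a verified assignment is verified.

**Lemma 1.** *A formula of size $s$ has a flow system of size $s$, computable in polynomial time, that verifies every assignment accepted by three-valued evaluation.*

*Proof.* Assign a real number to each node. An $\wedge$ node must have the same number as each of its children, and an $\vee$ node must have the sum of its children's numbers. Let $F$ consist of the solutions, restricted to the root (coordinate $0$) and the leaves.

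Suppose $f(x)=0$. Descend from the root, taking all children of an $\vee$ node and one false child of an $\wedge$ node. This writes $\theta_0$ as a sum over distinct false leaves, which gives (2).

Suppose $y$ is accepted. Descend from the root, taking all children of an $\wedge$ node and one accepted child of an $\vee$ node. Assigning $1$ to the visited nodes and $0$ to the others verifies $y$. □

By De Morgan's laws, the lemma also applies to $\neg f$. For recursive programs we use the standard balancing of proof trees (Ruzzo 1980; Ullman and Van Gelder 1988).

**Lemma 2.** *The query of a definite program of size $N$ and proof size $M$ is equivalent to a constant or to a formula without negation of size $N^{O(\log M)}$. This formula can be constructed in time $N^{O(\log M)}$.*

*Proof.* Introduce auxiliary atoms so that each rule body has at most two atoms. This increases $N$ and $M$ by constant factors.

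Let $a$ be an intensional atom and $H$ a set of such atoms. Consider the rules with head $a$ whose intensional body atoms all lie in $H$. Let $\varphi_0(a,H)$ be the disjunction, over these rules, of the conjunction of their body facts. With $b$ ranging over the intensional atoms, put

$$\varphi_{j+1}(a,H)=\varphi_j(a,H)\vee\bigvee_b\bigl(\varphi_j(b,H)\wedge\varphi_j(a,H\cup\{b\})\bigr).$$

By induction, $\varphi_j(a,H)$ implies that $a$ is derivable from $H$ and the true facts.

Conversely, we claim that $\varphi_j(a,H)$ holds if there is such a derivation with $r\ge1$ rule applications and $r-1<(3/2)^j$. This is immediate for $r=1$. For $r\ge2$, the applications form a tree of maximum degree three. The edge between a centroid and its largest branch splits this tree into two parts of at most $(2r+1)/3$ nodes each. One part derives some atom $b$ from $H$, and the other derives $a$ from $H\cup\{b\}$. Each part has a size $r'$ with $r'-1\le\frac23(r-1)$, so induction on $j$ proves the claim.

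Hence the query atom $q$ is equivalent to $\varphi_j(q,\emptyset)$ for some $j=O(\log M)$. Each level multiplies the size by $O(N)$. Finally, simplify away the constants. □

Constant queries need no inference, and we ignore them from now on. Undirected graphs admit smaller systems than Lemma 2 provides.

**Lemma 3.** *Let $f$ state that $a$ and $b$ are connected in an undirected graph with $m$ edges. Both $f$ and $\neg f$ have flow systems of size $m$ that verify all their explanations.*

*Proof.* Orient the edges arbitrarily.

For $f$, label edge $e$ with $x_e$. Let $F$ consist of the real flows conserved at all vertices other than $a$ and $b$, with $\theta_0$ the net flow out of $a$. If $f(x)=0$, then $\theta_0$ is the net flow out of the component of $a$, whose boundary edges are all absent. This gives (2). An explanation contains a simple path from $a$ to $b$, and a unit flow along that path verifies it.

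For $\neg f$, label $e$ with $\neg x_e$. Let $F$ consist of the vectors with $\theta_{(u,v)}=\pi(u)-\pi(v)$ and $\theta_0=\pi(a)-\pi(b)$, for real potentials $\pi$. Summing along a path of present edges gives (2). An explanation is verified by letting $\pi$ indicate the vertices reachable from $a$ through edges that it does not set to false. □

We now let the flow depend on the world.

**Definition 2 (Explanation Flow).** An *explanation flow* of degree $d$ is a map $\theta:\{0,1\}^n\to F$ whose coordinates are polynomials of degree at most $d$. Its *leak*, and its *score* at tolerance $\varepsilon\in(0,1)$, are

$$\Lambda_\theta(x)=\sum_{j=1}^s\bigl(1-\ell_j(x)\bigr)\theta_j(x)^2,$$

$$\sigma_\theta(x)=2\theta_0(x)-\theta_0(x)^2-\frac{\varepsilon}{2}-\frac{2s}{\varepsilon}\Lambda_\theta(x).$$

**Example 2.** For $f=x_1\vee x_2$, take $\theta_1=x_1$, $\theta_2=(1-x_1)x_2$ and $\theta_0=\theta_1+\theta_2$. Nothing flows through a false literal, so the leak is zero and $\sigma_\theta=f-\varepsilon/2$.

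In general a flow may be negative and may pass through false literals. The penalty on the leak keeps its score sound.

**Theorem 1.** *For every explanation flow $\theta$ of degree $d$, the score is a polynomial of degree at most $2d+1$, and $\sigma_\theta(x)\le f(x)$ for all $x$.*

*Proof.* The degree bound is immediate. If $f(x)=1$, use $2\theta_0-\theta_0^2\le1$. If $f(x)=0$, then (2) and the Cauchy–Schwarz inequality give $\theta_0^2\le s\Lambda_\theta$. Therefore
$$2\theta_0\le\frac\varepsilon2+\frac2\varepsilon\theta_0^2\le\frac\varepsilon2+\frac{2s}\varepsilon\Lambda_\theta,$$
and $\sigma_\theta(x)\le0$. □

## 4 Algorithm

By Theorem 1, the expected score of any flow is a lower bound on $P(f)$. We show how to find the best flow of a given degree, and then how good it is.

### Flow Finding

Let $\mathrm{bestFlow}(f,d)$ be the supremum of $\mathbb E[\sigma_\theta]$ over explanation flows of degree $d$.

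Expand $\theta$ in the given basis of $F$ and the multilinear monomials of degree at most $d$. There are at most $(s+1)(n+1)^d$ coefficients, and $\mathbb E[\sigma_\theta]$ is a concave quadratic function of them. Writing this function down requires only the probabilities of conjunctions of at most $2d+1$ literals.

By Theorem 1 the function is bounded above. It therefore attains its maximum, at any point where its gradient vanishes. This is a rational linear system, so $\mathrm{bestFlow}(f,d)$ can be computed exactly in time polynomial in $(n+1)^d$ and in the bit lengths of the flow system, the probabilities and $\varepsilon$.

### Robust Explanations

**Definition 3 (Eraser, Robust Weight).** An *eraser* turns a world $x$ into a partial assignment $y$. Independently for each $i$, it replaces $x_i$ by $*$ with probability $\alpha_i>0$ if $x_i=1$, and with probability $\beta_i>0$ if $x_i=0$. It is a *$\delta$-eraser* if

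$$\rho_i:=1-\frac{\alpha_i\beta_i}{p_i\alpha_i+(1-p_i)\beta_i}\le e^{-\delta}\qquad\text{for all }i. \tag{3}$$

The *robust weight* $R_\delta(f)$ is the supremum, over $\delta$-erasers, of the probability that the flow system for $f$ verifies $y$ when $x\sim P$.

**Example 3.** Hiding each fact with probability $\delta\le1$ is a $\delta$-eraser, since then $\rho_i=1-\delta$.

Let $\chi_i=(x_i-p_i)/\sqrt{p_i(1-p_i)}$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis under $P$. For a function $g$ of $x$, put $\hat g(S)=\mathbb E[g\chi_S]$ and $g^{\le d}=\sum_{|S|\le d}\hat g(S)\chi_S$. The next lemma is the familiar damping of high degrees by noise.

**Lemma 4.** *Let $y$ be produced by a $\delta$-eraser, let $|h(y)|\le1$, and let $g(x)=\mathbb E[h(y)\mid x]$. Then $\mathbb E[(g-g^{\le d})^2]\le e^{-\delta(d+1)}$.*

*Proof.* Let $\psi_i=\mathbb E[\chi_i\mid y_i]$, which has mean zero. The event $y_i=*$ has probability $u=p_i\alpha_i+(1-p_i)\beta_i$. Given this event, $\chi_i$ has variance $\alpha_i\beta_i/u^2$. Otherwise $y_i$ determines $\chi_i$. By the law of total variance, $\mathbb E[\psi_i^2]=1-\alpha_i\beta_i/u=\rho_i$.

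The pairs $(x_i,y_i)$ are independent. Hence the products $\psi_S=\prod_{i\in S}\psi_i$ are orthogonal, $\mathbb E[\psi_S^2]\le e^{-\delta|S|}$, and $\hat g(S)=\mathbb E[h\psi_S]$. Omitting the sets with $\psi_S=0$, Bessel's inequality gives

$$\sum_{|S|>d}\hat g(S)^2\le e^{-\delta(d+1)}\sum_S\frac{\mathbb E[h\psi_S]^2}{\mathbb E[\psi_S^2]}\le e^{-\delta(d+1)}\,\mathbb E[h^2].\qquad\square$$

**Theorem 2.** *For every flow system of size $s$, every $\delta>0$ and every*

$$d\ge d_\delta:=\left\lceil\frac2\delta\ln\frac{2s}{\varepsilon}\right\rceil,$$

*we have $R_\delta(f)-\varepsilon\le\mathrm{bestFlow}(f,d)\le P(f)$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, fix a $\delta$-eraser and let $\mu$ be the probability that $y$ is verified. For each verified $y$ choose a verifying vector $h(y)\in F$, and set $h(y)=0$ for all other $y$. Define, coordinate by coordinate,

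$$g(x)=\mathbb E[h(y)\mid x],\qquad\theta=g^{\le d}.$$

Both operations take linear combinations of vectors in $F$. So $\theta$ is an explanation flow of degree $d$.

We first bound the leak. If $\ell_j$ is false in $x$, no erasure of $x$ makes it true, and so $g_j(x)=0$. Thus $(1-\ell_j)\theta_j^2\le(\theta_j-g_j)^2$ in every world. Lemma 4 gives

$$\mathbb E[\Lambda_\theta]\le s\,e^{-\delta(d+1)}\le\frac{\varepsilon^2}{4s}.$$

Next, $g_0$ takes values in $[0,1]$ and has mean $\mu$. Truncation preserves the mean and does not increase the second moment. So $\mathbb E[\theta_0]=\mu$ and $\mathbb E[\theta_0^2]\le\mathbb E[g_0^2]\le\mu$. Altogether,

$$\mathbb E[\sigma_\theta]\ge2\mu-\mu-\frac\varepsilon2-\frac\varepsilon2=\mu-\varepsilon.\qquad\square$$

The eraser and the verifying vectors occur only in the proof. The algorithm needs neither, and it does not need to know $\delta$.

### Computing Bounds

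Algorithm 1 applies bestFlow to flow systems for $f$ and $\neg f$ at increasing degrees. Its interval contains $P(f)$ whenever it is stopped.

```
L ← 0;  U ← 1
for d = 0, 1, 2, ... until interrupted do
    L ← max(L, bestFlow(f, d))
    U ← min(U, 1 − bestFlow(¬f, d))
end
return [L, U]
```

**Algorithm 1:** Anytime bounds from explanation flows at tolerance $\varepsilon$.

In the following results $0<\delta\le1$. Running times omit a factor polynomial in the bit length of the input.

**Theorem 3.** *Let $f$ be a formula of size $s$. Let $u$ be the probability that three-valued evaluation accepts neither $f$ nor $\neg f$ after each fact is hidden independently with probability $\delta$. Algorithm 1 reaches $U-L\le u+2\varepsilon$ in time $(n+1)^{O(\delta^{-1}\log(2s/\varepsilon))}$.*

*Proof.* Lemma 1 and Example 3 give $R_\delta(f)+R_\delta(\neg f)\ge1-u$. Apply Theorem 2 to $f$ and to $\neg f$. □

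For definite programs, hiding facts amounts to changing their probabilities. This gives our main result.

**Theorem 4.** *For the query $f$ of a definite program of size $N$ and proof size $M$, Algorithm 1 reaches*

$$P_{-\delta}(f)-\varepsilon\le L\le P(f)\le U\le P_\delta(f)+\varepsilon$$

*in time*

$$N^{O\left(\delta^{-1}(\log N\log M+\log(1/\varepsilon))\right)}.$$

*For two-terminal reliability with $m\ge2$ edges, the time is $m^{O(\delta^{-1}(\log^2m+\log(1/\varepsilon)))}$ on directed graphs and $m^{O(\delta^{-1}\log(m/\varepsilon))}$ on undirected graphs.*

*Proof.* Lemmas 1 and 2 give flow systems for $f$ and $\neg f$ of size $N^{O(\log M)}$. They verify all explanations, because the formula of Lemma 2 has no negation. For undirected graphs, use the systems of Lemma 3 instead.

Let $p_i'$ be the probability of fact $i$ under $P_{-\delta}$. Consider the eraser with $\beta_i=1$ and $\alpha_i=1-p_i'/p_i$. It is a $\delta$-eraser, since

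$$\rho_i=1-\frac{\alpha_i}{1-p_i'}=\frac{p_i'(1-p_i)}{p_i(1-p_i')}=e^{-\delta}.$$

It produces $y_i=1$ with probability $p_i'$ and $y_i=*$ otherwise. As $f$ is monotone, $y$ is an explanation with probability $P_{-\delta}(f)$. Hence $R_\delta(f)\ge P_{-\delta}(f)$.

Exchanging true and false gives $R_\delta(\neg f)\ge1-P_\delta(f)$. Theorem 2 now yields the bounds at degree $d_\delta$, and substituting the sizes of the systems yields the running times. □

So the gap can stay large only near a sharp threshold of the query. Every definite program spends little of its parameter range near such thresholds.

**Corollary 1.** *In the setting of Theorem 4, let $\gamma\in(0,1)$ and $\delta=\gamma\varepsilon/2$. There is a set $T\subset\mathbb R$ of Lebesgue measure at most $\gamma$ such that, for all $t\notin T$ with $e^t$ rational, the bounds computed for $P_t(f)$ have gap at most $3\varepsilon$.*

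*Proof.* The function $t\mapsto P_t(f)$ is nondecreasing with values in $[0,1]$. So $\int_{\mathbb R}(P_{t+\delta}(f)-P_{t-\delta}(f))\,dt\le2\delta$. Let $T$ be the set where the integrand exceeds $\varepsilon$. □

Quantities that average over the parameters need no insensitivity at all. An example is the Shapley value of a fact in the game whose winning coalitions are the sets of facts that derive the query.

**Corollary 2.** *For a definite program of size $N$ and proof size $M$, the Shapley value of any fact can be computed deterministically to additive error $3\varepsilon$ in time $N^{O(\varepsilon^{-1}(\log N\log M+\log(1/\varepsilon)))}$.*

*Proof.* Let $G_c(u)$ be the query probability when the given fact is fixed to $c$ and all others have probability $u$. The Shapley value is $\int_0^1G_1-\int_0^1G_0$ (Owen 1972).

Let $G$ be either function, and put $r=\lceil1/\varepsilon\rceil$ and $\delta=1/r$. Changing log-odds by $\delta$ changes a probability by less than $\delta$. For $0<j<r$, Theorem 4 therefore gives a number $L_j$ with $G((j-1)/r)-\varepsilon\le L_j\le G(j/r)$. Since $G$ is nondecreasing,

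$$\int_0^1G-\frac2r-\varepsilon\le\frac1r\sum_{j=1}^{r-1}L_j\le\int_0^1G.$$

Both integrals are underestimated by at most $3\varepsilon$, so their difference has error at most $3\varepsilon$. □

## 5 Beyond Independent Facts

A distribution is *$k$-wise independent* if any $k$ of its variables are independent. Scores have low degree, so our bounds remain valid for such distributions.

**Theorem 5.** *Let $f$ and $\neg f$ have flow systems of size at most $s$. Every $(2d_\delta+1)$-wise independent distribution $D$ with marginals $p_i$ satisfies*

$$R_\delta(f)-\varepsilon\le D(f)\le1-R_\delta(\neg f)+\varepsilon.$$

*For the queries of Theorem 4, it follows that $P_{-\delta}(f)-\varepsilon\le D(f)\le P_\delta(f)+\varepsilon$.*

*Proof.* Let $\theta$ be an optimal flow of degree $d_\delta$. Its score has the same expectation under $D$ as under $P$. By Theorems 1 and 2, $D(f)\ge\mathbb E[\sigma_\theta]\ge R_\delta(f)-\varepsilon$. The same argument applies to $\neg f$. □

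For example, take any undirected graph with $m$ edges. Assuming only $O(\delta^{-1}\log(m/\varepsilon))$-wise independence of the edges moves a connection probability no further, up to $\varepsilon$, than scaling all odds by $e^{\pm\delta}$. This holds even when all connecting paths are far longer than the order of independence.

For formulae, the order $\delta^{-1}\log s$ cannot be improved.

**Theorem 6.** *For every $0<\delta\le1/2$ there are formulae $f$ over fair facts, of arbitrarily large size $s$, such that $R_\delta(f)\ge1-1/e$ while $D(f)=0$ for some $\Omega(\delta^{-1}\log s)$-wise independent $D$ with fair marginals.*

*Proof.* Take any integer $w\ge\max(2,\delta^{-1}\ln(1/\delta))$ and put $r=\lceil2\cdot4^{\delta w}\rceil$. Let $f$ state that at least one of $r$ disjoint blocks of $w$ facts has odd parity. Parity has formulae of size $O(w^2)$, and $\ln w\le2\delta w$. Hence $\log s=O(\delta w)$.

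Hide each fact with probability $\delta$. A block is odd and fully visible with probability $(1-\delta)^w/2\ge1/r$. So $R_\delta(f)\ge1-1/e$.

Let $D$ choose the blocks independently and uniformly among the strings of even parity. Then $D$ is $(w-1)$-wise independent and $D(f)=0$. □

By Theorem 1, no flow with $2d+1<w$ gives a positive lower bound for these formulae. The degree in Theorem 2 is therefore also optimal for constant $\varepsilon\le1/2$, up to a constant factor.

It is also essential that Definition 3 counts verified explanations rather than all explanations.

**Example 4.** By the Gilbert–Varshamov bound, for some $c>0$ and all large $n$ there is a linear code $C\subset\{0,1\}^n$ of dimension at most $n/4$ whose uniform distribution is $\lfloor cn\rfloor$-wise independent with fair marginals. The query $x\notin C$ is a disjunction of parities, of size $O(n^3)$. Hide each fact of a uniform world with probability $1/2$. The result fails to be an explanation with probability at most $2^{n/4}(3/4)^n=o(1)$. Nevertheless, the query has probability zero under the uniform distribution on $C$.

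## 6 Related Work

Our starting point is the two-sided anytime scheme of Renkens et al. (2014). Vlasselaer et al. (2015) obtain anytime bounds by compiling during forward reasoning. These methods find a Boolean formula that entails the query and count its models. We find a real polynomial that lies below the query.

Bounding polynomials are standard in derandomization. Bazzi (2009) and Razborov (2009) construct them for DNF, and Braverman (2010) for constant-depth circuits. The term $1-(1-\theta_0)^2$ in our score comes from this line of work. Deterministic counting for DNF goes back to Luby and Veličković (1996) and was accelerated by Gopalan, Meka, and Reingold (2013). These results need no robustness, but they do need small depth. For formulae of unrestricted depth, the generator of Impagliazzo, Meka, and Zuckerman (2012) leads to time $\exp(s^{1/3+o(1)})$. Theorem 3 allows any depth and has an exponent logarithmic in $s$, at the price of the term $u$.

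For two-terminal reliability, Feng, Fu, and Guo (2026) give a polynomial-time randomized scheme with relative error. It is faster and more accurate than our algorithm, but its guarantee is probabilistic. Karger (1999) gives deterministic approximations for the all-terminal problem on highly reliable networks. Doron et al. (2020) show that limited independence suffices for spectral sparsification when edges are sampled according to their effective resistances. Theorem 5 allows arbitrary edge probabilities.

Several ingredients of our proofs are known. Flows and potentials are the usual span program witnesses for connectivity and formula evaluation (Jeffery and Kimmel 2017). Flows and second moments are classical tools in percolation (Lyons 1992). Haramaty, Lee, and Viola (2018) and Forbes and Kelley (2018) damp high degrees by adding noise to a pseudorandom generator, whereas our noise appears only in the analysis. Comparing a monotone function at two nearby densities is central to the lower bounds of Rossman (2014). The step we believe to be new is Theorem 2, which averages witnesses over erasures and truncates them inside their linear space.

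## 7 Comparison

We compare flows with earlier representations analytically, by answering two questions.

**Q1:** Can a short list of explanations give much better bounds than flows of low degree?

**Q2:** Can flows succeed where every compiled lower approximation is large?

For **Q1** the answer is no, at fixed accuracy and for verified explanations.

**Theorem 7.** *Let $\varepsilon\le1/2$, and let $y^1,\dots,y^r$ be explanations verified by a flow system of size $s$. If $d\ge4\varepsilon^{-1}\ln(r/\varepsilon)\ln(2s/\varepsilon)$, then*

$$\mathrm{bestFlow}(f,d)\ge P(y^1\vee\dots\vee y^r)-3\varepsilon.$$

*Proof.* Put $\delta=\varepsilon/(2\ln(r/\varepsilon))\le1/2$. Use the eraser with $\alpha_i=2\delta(1-p_i)$ and $\beta_i=2\delta p_i$, for which $\rho_i=1-\delta$. It hides a true literal of probability $v$ with probability $2\delta(1-v)\le2\delta\ln(1/v)$.

Discard the explanations of weight below $\varepsilon/r$, which loses probability at most $\varepsilon$. Suppose $x$ satisfies a remaining explanation. By the union bound, one of its literals is hidden with probability at most $2\delta\ln(r/\varepsilon)=\varepsilon$. Otherwise the erased world is verified. So $R_\delta(f)\ge P(y^1\vee\dots\vee y^r)-2\varepsilon$, and Theorem 2 applies. □

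For fixed $\varepsilon$ and quasi-polynomial $s$, flows thus match the best polynomial-length list of verified explanations in quasi-polynomial time, without a MaxSAT solver or a compiler.

For **Q2** the answer is yes. We consider circuits in decomposable negation normal form (DNNF), which include explanation lists, OBDDs, SDDs and d-DNNFs. The proof uses the rectangle method, which de Colnet and Mengel (2020) also apply to approximate compilation.

Call a partition of the variables into two parts *balanced* if each part has at most two thirds of them. A *rectangle* over the partition is the product of a set of assignments to one part and a set of assignments to the other. Bova et al. (2016) show that the models of a DNNF circuit of size $S$ are a union of at most $S$ rectangles over balanced partitions of its variables.

**Theorem 8.** *For all large $n$ there is a monotone CNF $f$ of size $O(n\log n)$ over $n$ fair facts with the following properties. Algorithm 1 reaches $L\ge1-o(1)-\varepsilon$ at degree $O(\log(n/\varepsilon))$. Every DNNF circuit that entails $f$ and has probability at least $1/2$ has size at least $\exp(n^{1/6})$.*

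*Proof.* Choose $n$ clauses independently, each consisting of $w=\lceil1.1\log_2n\rceil$ distinct random facts. Take $\delta=1/20$. Under $P_{-\delta}$ a fact is false with probability at most $1/2+\delta/4<2^{-0.95}$. Hence $P_{-\delta}(f)\ge1-n^{-0.045}$. As in the proof of Theorem 4, $R_\delta(f)\ge P_{-\delta}(f)$, so Theorem 2 gives the first claim.

Say that a partition *splits* a clause if each part contains at most $3w/4$ of its facts. By Hoeffding's inequality, a fixed balanced partition fails to split a random clause with probability at most $2e^{-w/72}$. So the probability that some balanced partition splits fewer than $n/2$ clauses is at most $4^n(2e^{-w/72})^{n/2}=o(1)$. By a Chernoff bound, with probability $1-o(1)$ every fact occurs in at most $6w$ clauses. Fix a CNF with both properties. Greedy selection shows that every balanced partition splits $\Omega(n/w^2)$ pairwise disjoint clauses.

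Now consider a rectangle over a balanced partition that contains only models of $f$. For each clause, one of its two parts is satisfied throughout the rectangle. Otherwise we could combine two assignments into one that falsifies the clause. Using the disjoint split clauses, the rectangle has probability at most

$$\bigl(1-2^{-3w/4}\bigr)^{\Omega(n/w^2)}\le\exp\bigl(-\Omega(n^{0.175}/\log^2n)\bigr).$$

A circuit can be made to mention all variables with $O(n)$ extra gates. The rectangle bound of Bova et al. then gives the second claim. □

## 8 Conclusions

We have shown that exponentially many explanations can be accounted for together, provided that the query remains verifiable after a small random erasure. For definite programs with polynomial-size proof trees, this gives deterministic hard bounds in quasi-polynomial time. Their gap is controlled by the sensitivity of the query to its parameters.

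The guarantees are additive, and we make no claim of practical speed. Two questions remain open. One is whether polynomial time suffices for fixed $\delta$ and $\varepsilon$. The other is whether the size of the unfolded formula can be replaced by the size of the program, which would remove the assumption on proof size from Theorem 4.
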